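# Two-way Interference Channels with $K$ Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric, fully connected, linear deterministic interference channel (IC) with $K$ pairs, where feedback must cross a backward IC that is available for a fraction of the time. The sum capacity was known for two pairs. We determine it for three pairs at all channel parameters, and for every $K$ when the forward interference is not very strong. For very strong interference and $K\ge4$, we determine it to within a gap independent of $K$. If in addition the backward channel of $K-1$ pairs is nonsingular, we find the exact sum capacity of linear codes. It equals the unrestricted sum capacity outside one explicit interval of forward parameters. We also give the sum-rate region with messages in both directions, when neither IC has very strong interference or equal direct and cross strengths.

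## I. Introduction

In two-way communication [1], feedback uses channel resources that could have carried data. In an IC, perfect feedback can give an unbounded gain [2], but real feedback signals interfere with each other on their way back.

Suh, Wang and Tse [3] modeled this with two pairs of nodes, a forward IC and a backward IC, in the Avestimehr–Diggavi–Tse (ADT) deterministic model [4]. Their main theorem gives the sum capacity except in a regime where both ICs have weak interference. Suh, Cho and Tse [5] later closed that gap.

We extend the sum-capacity theorem from two pairs to $K$ pairs. Unless the forward interference is very strong, or the direct and cross strengths coincide, each pair gets exactly its two-pair rate. With very strong interference, the answer depends on $K$.

- With two pairs, only the direct links of the backward IC are useful.
- With three pairs, each message can use the full rank of the backward channel of the other two pairs, cross links included. All three messages can do so at once.
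- With four or more pairs, linear codes obey one further bound. A two-layer feedback code meets it when the backward channel is nonsingular.

**Related Work:** The closest result is [5], which gives the forward and backward sum-rate region for two pairs when the backward IC is always available. We claim no novelty for $K=2$. Two pairs were also studied with feedback over bit pipes [6] and with restricted adaptation [7]. The symmetric $K$-user IC was studied without feedback in [8] and with perfect feedback in [9], and [10] gives achievable rates with bit pipes. In those $K$-user models the feedback signals do not interfere.

We use several established tools: the decomposition of an ADT channel into chains, as in [5]; interference neutralization [11]; algebraic network coding with a delay variable [12]; conditionally independent copies [13]; and Rado's theorem [14].

## II. Model

User $k$ sends a message $W_k$ to user $\tilde k$, for $k=1,\dots,K$ with $K\ge2$. The messages are independent and uniform. Signals are vectors over a finite field $\mathbb F$, and logarithms have base $|\mathbb F|$. The setting of [3] is $K=2$ and $\mathbb F=\mathbb F_2$.

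The forward IC has $n$ direct levels and $m$ cross levels. Put $q=\max(n,m)$, and let $\mathsf S$ be the $q\times q$ down-shift. User $\tilde k$ receives
$$Y_k=DX_k+G\sum_{j\ne k}X_j,\qquad D=\mathsf S^{q-n},\quad G=\mathsf S^{q-m}.$$
The backward IC has parameters $(\tilde n,\tilde m)$, which define $\tilde q,\tilde D,\tilde G$ in the same way. User $k$ receives
$$\tilde Y_k=\tilde D\tilde X_k+\tilde G\sum_{j\ne k}\tilde X_j .$$

A code of length $N$ may use the backward IC in at most $\lambda N$ slots. These slots are chosen in advance and are the same for all nodes. At time $t$, $X_{kt}$ is a function of $(W_k,\tilde Y_k^{t-1})$, and $\tilde X_{kt}$ is a function of $Y_k^{t-1}$.

The sum capacity $C_{\sf sum}$ is the supremum of sum rates achievable with vanishing error probability. We write $C_{\sf lin}$ for the same supremum over codes whose encoders are $\mathbb F$-linear, possibly time-varying.

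If $m=n$, all receivers see the same signal and $C_{\sf sum}=n$. We assume $m\ne n$ from now on. Define
$$\alpha=\frac mn\in[0,\infty],\qquad e=\max(n-m,m),\qquad C_{\sf pf}=\max(2n-m,m),$$
and define $\tilde\alpha,\tilde e,\tilde C_{\sf pf}$ likewise.

Let $\tilde r$ be the rank of the backward channel matrix restricted to $K-1$ pairs. Then
$$\tilde r=\begin{cases}\tilde m,&\tilde m=\tilde n,\\ (K-2)\tilde m+\tilde n,&\tilde m>\tilde n\text{ and }K-2=0\text{ in }\mathbb F,\\ (K-1)\tilde q,&\text{otherwise.}\end{cases}$$
Indeed, if $\tilde m\ne\tilde n$, then $\tilde D-\tilde G$ is invertible. A kernel vector therefore has equal blocks, which lie in $\ker(\tilde D+(K-2)\tilde G)$.

We call the backward IC *nonsingular* in the third case. Over $\mathbb F_2$, this means that $\tilde m<\tilde n$, or that $\tilde m>\tilde n$ and $K$ is odd.

## III. Main Results

Define
$$\overline C=K\min\Big\{\tfrac12C_{\sf pf},\ e+\lambda\tilde e,\ n+\lambda\tilde r\Big\},\qquad C^\star=n+K\lambda\tilde q+\frac{K-1}{2}(m-\lambda\tilde m).$$

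**Theorem 1 (Achievability).** Linear codes achieve the following sum rates:

(a) $\overline C$, if $K\le3$, or $\alpha\le2$, or $m-2n\ge\lambda(2\tilde r+\tilde m)$;

(b) $\min\{\overline C,C^\star\}$, if $K\ge4$, $\alpha>2$ and the backward IC is nonsingular;

(c) $\overline C-\frac12(m-2n)^+$, in all cases.

*Proof.* See Section IV. ∎

**Theorem 2 (Outer Bound).** For every $K$, $C_{\sf sum}\le\overline C$. If $K\ge4$ and $\alpha>2$, then also $C_{\sf lin}\le C^\star$.

*Proof.* See Section V. ∎

**Theorem 3 (Sum Capacity).**

(a) If $K\le3$, or $\alpha\le2$, or $m-2n\ge\lambda(2\tilde r+\tilde m)$, then $C_{\sf sum}=\overline C$.

(b) Let $K\ge4$ and $\alpha>2$, and let the backward IC be nonsingular. Then $C_{\sf lin}=\min\{\overline C,C^\star\}$. Moreover, $C_{\sf sum}=\overline C$ whenever $m-2n$ lies outside the interval
$$\lambda\big(2K\tilde q-(K-1)\tilde m\big)<m-2n<\lambda\Big(\frac{2K(K-2)}{K-1}\tilde q+\tilde m\Big).\tag{1}$$
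This interval is empty if $(K-1)\tilde m\le2\tilde q$.

(c) In all cases, $0\le\overline C-C_{\sf sum}\le\frac12(m-2n)^+$.

*Proof.* Combine Theorems 1 and 2. In case (b), $\overline C=K\min\{m/2,\ n+\lambda(K-1)\tilde q\}$. The two inequalities in (1) say that $C^\star$ is below both terms. The upper endpoint minus the lower one is $\lambda K\big(\tilde m-2\tilde q/(K-1)\big)$. ∎

**Net Feedback Gain:** Take $(n,m)=(\tilde n,\tilde m)=(1,3)$. With two pairs, feedback adds at most $2\lambda$ to the sum rate, which is what the same backward slots could carry as data. With three pairs, feedback adds $\min\{\frac32,18\lambda\}$, whereas the backward slots alone carry $3\lambda$. At $\lambda=\frac1{12}$ the net gain is $\frac54$.

The contrast is sharper for $(n,m)=(\tilde n,\tilde m)=(0,1)$. Two pairs cannot communicate at all, while three pairs have sum capacity $\min\{\frac32,6\lambda\}$.

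## IV. Proof of Achievability

Rates in this section are per pair. Schemes with several stages are pipelined over blocks. Real time fractions are approximated by rational ones.

**Review of the Nonfeedback Scheme:** We give a linear version of the rates in [8]. Suppose all users signal in a subspace $V$ on which $D$ is injective, with $DV\cap GV=0$. Then every receiver decodes, for any $K$.

The shift by $|n-m|$ splits the levels into $|n-m|$ chains $v_1\to\cdots\to v_\ell\to0$, whose lengths differ by at most one. Each chain is a separate subchannel. Let $v_i'$ denote the same chain in a second slot. We choose $V$ as follows.

| Channel | Chain length | Basis of $V$ | Rate per chain and slot |
|---|---|---|---|
| $m<n$ | odd | $v_1,v_3,\dots,v_\ell$ | $(\ell+1)/2$ |
| $m<n$ | $2$ | $v_2$ | $1$ |
| $m<n$ | even, $\ge4$ | $v_i,v_i'$ for $i=1,3,\dots,\ell-3,\ell$; and $v_{\ell-1}+v'_{\ell-2}$ | $(\ell+1)/2$ |
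| $m>n$ | even | $v_1,v_3,\dots,v_{\ell-1}$ | $\ell/2$ |
| $m>n$ | $1$ | none | $0$ |
| $m>n$ | odd, $\ge3$ | $v_i,v_i'$ for $i=1,3,\dots,\ell-2$; and $v_\ell+v'_{\ell-1}$ | $\ell/2$ |

There are three regimes.

- For $\frac23\le\alpha\le2$, the rate is $C_{\sf pf}/2$, which meets $\overline C/K$.
- For $\alpha<\frac23$, the rate is $e$, and there are $C_{\sf pf}-2e$ chains of length two.
- For $\alpha>2$, the rate is $n$, and $\nu:=m-2n$ chains of length one are unused. On these *cross levels*, $Y_k=\sum_{j\ne k}X_j$.

### A. Type I: $\alpha<\frac23$

This scheme combines the forward stages of [2], [9] with the two weak-interference feedback methods of [3]. It uses a chain of length two twice.

In the first use, user $k$ sends fresh symbols $x_k$ on top and $p_k$ below. User $\tilde k$ receives $x_k$ and $p_k+s_k$, where $s_k=\sum_{j\ne k}x_j$.

Suppose feedback gives $s_k$ to user $k$. In the second use, it sends $s_k$ on top and a fresh $p_k'$ below. The interference on the lower level is
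$$\sum_{j\ne k}s_j=(K-1)x_k+(K-2)s_k,\tag{2}$$
which user $\tilde k$ now knows. It thus decodes three symbols instead of two.

Each backward slot can deliver $\tilde e$ such feedback symbols per pair. One option is for user $\tilde k$ to send $p_k+s_k$ on each of its $(\tilde n-\tilde m)^+$ private levels. The other is to send $x_k$ on each of its top $\tilde m$ levels. In that case user $k$ subtracts the known direct signal and reads $s_k$.

The resulting rate is $\min\{C_{\sf pf}/2,\ e+\lambda\tilde e\}=\overline C/K$.

### B. Type II: $\alpha>2$, one round of feedback

For $\alpha>2$, we have $\overline C/K=n+\min\{\nu/2,\lambda\tilde r\}$. We seek the second term from the cross levels.

Group the slots into frames, and write signal sequences as power series in the frame delay $z$. We do linear algebra over $\mathbb K=\mathbb F((z))$. Two facts will be used for both Types II and III.

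1. Finitely many nonzero rational functions of the code parameters are all nonzero at some point with coordinates in $z^2\mathbb F[[z]]$, because this set is infinite. We take our free matrices there.
2. Suppose a receiver obtains $\Omega w$, where $\Omega$ is invertible over $\mathbb K$. Since $\Omega^{-1}$ has poles of bounded order, it decodes $w$ without error after a bounded delay.

Write the backward channel of one frame as $\tilde y_k=\sum_lH_{kl}\tilde x_l$, where $H_{kl}=B$ for $k\ne l$. Let $L$ be at most the rank of its restriction to $K-1$ pairs. The scheme has three steps.

1. User $k$ sends $w_k\in\mathbb K^L$ on $L$ cross levels. User $\tilde k$ receives $s_k=\sum_{j\ne k}w_j$.
2. User $\tilde k$ feeds back $P_ks_k$.
3. User $k$ sends $E_k\tilde y_k+F_kw_k$ on $L$ further cross levels.

Put $\Theta_{kl}=E_kH_{kl}P_l$ and $F_j=\sum_k\Theta_{kj}-\zeta_j$, with $\zeta_j$ to be chosen. Expanding step 3, user $\tilde i$ receives
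$$\Big(\sum_{k\ne i}\sum_l\Theta_{kl}\Big)s_i+\sum_{j\ne i}(\Theta_{ij}-\zeta_j)w_j+\Big(\sum_{k,l\ne i}\Theta_{kl}\Big)w_i.\tag{3}$$
It knows the first term. It also knows the second if there are matrices $\xi_i,\zeta_j$ with
$$\Theta_{ij}=\xi_i+\zeta_j\qquad(i\ne j).\tag{4}$$
The last matrix in (3) is invertible for generic $(E_k,P_k)_{k\ne i}$, by the choice of $L$.

*The cases $K=2$ and $B=0$.* Here (4) always has a solution.

*The case $K=3$.* Take $(c_1,c_2,c_3)=(0,1,z)$ and set
$$E_k=E+c_kE',\qquad P_k=P+c_kP'.$$
Any two of the $E_k$, and any two of the $P_k$, are still arbitrary. Hence each of the three decoding determinants is a nonzero polynomial.

For $i\ne j$, the only term of $\Theta_{ij}$ that depends on both indices is $c_ic_jE'BP'$. We have $c_ic_j=a_i+b_j$ for $i\ne j$, with $a=(-z,0,0)$ and $b=(0,z,z)$. So (4) holds.

Thus, for $K\le3$, each pair gains $L$ symbols from $2L$ cross levels. The gain is $\min\{\nu/2,\lambda\tilde r\}$, as required.

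*The case $K\ge4$.* Take $\zeta_j=0$. Each user $j$ also sends $BP_jw_j$ on $\operatorname{rank}B$ extra cross levels. User $\tilde i$ multiplies the received sum by $E_i$, which gives the second term of (3). If $\tilde r>0$, the gain is
$$\min\Big\{\lambda\tilde r,\ \frac{\nu\tilde r}{2\tilde r+\tilde m}\Big\}.$$
This equals $\lambda\tilde r$ when $\nu\ge\lambda(2\tilde r+\tilde m)$, which completes Theorem 1(a).

If $\tilde m\ne\tilde n$, then $\tilde r\ge(K-2)\tilde m$, so the gain is at least $(1-\frac1K)\min\{\nu/2,\lambda\tilde r\}$. If $\tilde m=\tilde n$, time division gives each pair $\tilde m/K$ interference-free levels per backward slot, and the case $B=0$ gives the same lower bound. The loss summed over all pairs is at most $\nu/2$. This proves Theorem 1(c).

### C. Type III: $\alpha>2$, $K\ge4$, two layers

Split the backward levels of a frame into two independent groups. Group $i$ has $q_i$ levels and channel blocks
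$$H^{(i)}_{kj}=A_i\mathbf 1_{\{k=j\}}+B_i,\qquad \operatorname{rank}B_i=m_i .$$
Nonsingularity means that $A_i$ and $J_i:=A_i+(K-1)B_i$ are invertible. The restriction of $H^{(i)}$ to $K-1$ pairs is then invertible too.

**Claim 1.** Let $Q=q_1+q_2\le(K-1)m_1$, and put
$$L=KQ-(K-1)m_1,\qquad\Delta=(m_2-m_1)^+ .$$
Then each pair can convey $L$ symbols per frame using $2L+\Delta$ cross levels.

*Proof.* The free parameters are a scalar $\epsilon$ and the following matrices:

- $S_k$, $P_k$, $U_k$ and $\Lambda_k$, with $L+\Delta$ columns and with $\Delta$, $q_1$, $q_2$ and $q_2$ rows respectively;
- $E_k$, of size $(L+\Delta)\times q_1$.

We impose one linear constraint: $B_2U_k$ does not depend on $k$. User $k$ encodes its $L$ message streams injectively as a vector $w_k\in\ker S_k$ with power-series entries.

*First layer.* On $L+\Delta$ cross levels and backward group 1, the nodes run
$$x_k=w_k+\epsilon E_k\tilde y_k,\quad y_k=\sigma-x_k,\quad\tilde x_k=P_ky_k,\quad\tilde y_k=A_1\tilde x_k+\tau,\tag{5}$$
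where $\sigma=\sum_jx_j$ and $\tau=B_1\sum_j\tilde x_j$. Solving (5) for arbitrary inputs gives $y_j=\sum_lT_{jl}w_l$, with
$$T_{jl}=I+O(\epsilon)\ \ (j\ne l),\qquad T_{kk}=\epsilon\sum_{j,l\ne k}E_jH^{(1)}_{jl}P_l+O(\epsilon^2).\tag{6}$$
Equation (5) also gives
$$\rho_k:=\sigma-\epsilon E_k\tau=w_k+(I+\epsilon E_kA_1P_k)y_k.\tag{7}$$

*Second layer, forward.* Fix an invertible matrix $\binom{\Pi}{\Pi'}$ over $\mathbb F$, where $\Pi$ has $m_1$ rows and $\Pi'B_1=0$.

On $m_1$ cross levels, user $k$ sends
$$\Pi\Big(\tilde y_k-J_1\sum_jP_jT_{jk}w_k\Big).$$
These signals add up to $\Pi\tau$. User $\tilde k$ knows $\tau-\tilde y_k=-A_1\tilde x_k$, so it obtains $\Pi J_1\sum_jP_jT_{jk}w_k$.

Next, user $j$ knows $\Pi'\tilde y_j=\Pi'J_1P_jy_j$. Suppose that it also knows $\Phi_jy_j$, where $\Phi_j$ has $q_2$ rows and will be determined below. Put
$$\eta_j=\binom{\Pi'J_1P_j}{\Phi_j}.$$
Reserve $Q-m_1$ cross levels for each $j$. On them, each user $k$ sends
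$$\mathbf 1_{\{k=j\}}\eta_jy_j-\eta_jT_{jk}w_k .$$
These signals add up to zero, so user $\tilde k$ receives the negative of what user $k$ sent. It obtains $\eta_jT_{jk}w_k$. This includes the case $k=j$, because user $\tilde j$ knows $y_j$.

The second layer occupies $m_1+K(Q-m_1)=L$ cross levels. Together with $S_kw_k=0$, it gives user $\tilde k$ the vector $\Omega_kw_k$, where $\Omega_k$ is the square matrix
$$\Omega_k=\begin{pmatrix}S_k\\ \Pi J_1\sum_jP_jT_{jk}\\ \eta_1T_{1k}\\ \vdots\\ \eta_KT_{Kk}\end{pmatrix}.\tag{8}$$

*Second layer, backward.* By (7), user $\tilde k$ can compute $\Omega_k\rho_k$. On group 2 it sends $U_ky_k+\Lambda_k\Omega_k\rho_k$. Since $\sum_jy_j=(K-1)\sigma$, user $k$ receives
$$A_2U_ky_k+(K-1)B_2U_k\sigma+\sum_jH^{(2)}_{kj}\Lambda_j\Omega_j\rho_j .$$
Substitute $\sigma=y_k+x_k$ and $\tau=\tilde y_k-A_1P_ky_k$. User $k$ removes the terms in $x_k$ and $\tilde y_k$. It is left with $\Phi_ky_k$, provided that
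$$\Phi_k=J_2U_k+\sum_jH^{(2)}_{kj}\Lambda_j\Omega_j(I+\epsilon E_jA_1P_k),\qquad k=1,\dots,K.\tag{9}$$

*Consistency and causality.* System (9) is affine in $(\Phi_k)$, and its determinant is $1$ when all $\Lambda_k=0$. It therefore defines $\Phi_k$ as a rational function of the parameters. For parameters in $z^2\mathbb F[[z]]$, the determinants of (5) and (9) are $1$ modulo $z$. All matrices above then have power-series entries.

Delay the second-layer forward transmissions by one frame. Since $\Lambda_k$ is divisible by $z^2$, every transmission now depends only on receptions in earlier frames. Such a system has a unique execution. The signals described above satisfy its equations, so they are that execution.

Claim 2 in the Appendix shows that each $\det\Omega_k$ is a nonzero rational function. We can thus make all $\Omega_k$ invertible, and every receiver decodes. ∎

We now deduce Theorem 1(b). If $\tilde m=0$, Type II with $B=0$ suffices. Otherwise put $q'=\min\{\tilde q,(K-1)\tilde m\}$.

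If $q'<\tilde q$, the backward IC has $\tilde n-2\tilde m\ge\tilde q-q'$ interference-free chains of length one. Use $\tilde q-q'$ of them with Type II. Each yields $K-1$ symbols from $2(K-1)$ cross levels.

Apply Claim 1 to the remaining $q'$ levels. Assign a fraction $\mu/\tilde m$ of the backward slots to group 1, where $q'/(K-1)\le\mu\le\tilde m$.

Suppose first that $(K-1)\tilde m\le2\tilde q$. Take $\mu=q'/(K-1)$, which is at least $\tilde m/2$. Then $\Delta=0$. In total, each backward slot yields $(K-1)\tilde q$ symbols from twice as many cross levels. This achieves $\overline C$.

Suppose instead that $(K-1)\tilde m>2\tilde q$, so that $q'=\tilde q$. For $\tilde q/(K-1)\le\mu\le\tilde m/2$, each backward slot yields
$$K\tilde q-(K-1)\mu\ \text{ symbols from }\ c(\mu):=2K\tilde q+\tilde m-2K\mu\ \text{ cross levels.}$$
The two extreme values of $\lambda c(\mu)$ are the endpoints of (1).

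- Below the interval, $\mu=\tilde m/2$ gives the gain $\nu/2$.
- Above it, $\mu=\tilde q/(K-1)$ gives the gain $\lambda\tilde r$.
- Inside it, choose $\mu$ with $\lambda c(\mu)=\nu$. The sum rate is $Kn+K\lambda\big(K\tilde q-(K-1)\mu\big)=C^\star$.

This completes the proof of Theorem 1.

## V. Proof of Outer Bound

Theorem 2 follows from the four bounds below, after averaging (10) and (11) over the users:
$$R_k\le n+\lambda\tilde r,\tag{10}$$
$$R_j+R_k\le C_{\sf pf}\quad(j\ne k),\tag{11}$$
$$\sum_k(R_k+\tilde R_k)\le K(e+\lambda\tilde e),\tag{12}$$
$$C_{\sf lin}\le C^\star\quad(K\ge4,\ \alpha>2).\tag{13}$$

For use in Section VI, the proofs of (11) and (12) allow user $\tilde k$ to send an independent message $\tilde W_k$ of rate $\tilde R_k$ to user $k$. Signals without a time index denote whole sequences. The subscript $-k$ means all indices other than $k$.

### A. Proof of (10)

This is a cut-set bound. Suppose we are given $W_{-k}$, the sequence $DX_k$, and the contribution of $\tilde X_{-k}$ to $\tilde Y_{-k}$. By induction on time, these determine $X_{-k}$, $\tilde X_k$, $Y_k$ and $\tilde Y_{-k}$. The two given sequences have entropy at most $N(n+\lambda\tilde r)$. Fano's inequality gives (10).

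### B. Proof of (11)

We follow the perfect-feedback argument of [2], [9]. Take $(j,k)=(1,2)$, and let $W$ collect all messages except $W_1$ and $W_2$. Fano's inequality gives
$$\begin{aligned}N(R_1+R_2)-o(N)&\le H(Y_1,Y_2\mid W_2,W)+I(W_2;Y_2\mid W)\\&\le H(Y_2)+H(Y_1\mid Y_2,W_2,W).\end{aligned}$$

At any time, $Y_{2t}$ and the inputs of users $2,\dots,K$ determine $GX_{1t}$, and hence $Y_{3t},\dots,Y_{Kt}$. By induction, $(Y_1^{t-1},Y_2,W_2,W)$ therefore determines $X_{2t},\dots,X_{Kt}$ and $GX_{1t}$. The remaining entropy of $Y_{1t}$ is at most $(n-m)^+$. Since $q+(n-m)^+=C_{\sf pf}$, this proves (11).

### C. Proof of (12)

Put $M_k=(W_k,\tilde W_k)$ and
$$\beta=\Big(G\sum_jX_j,\ \tilde G\sum_j\tilde X_j\Big).$$
The signals of pair $k$ are causal functions of $(M_k,\beta)$.

Fix $k$. Let $M_k'$ be a conditionally independent copy of $M_k$ given $(\beta,M_{-k})$. Use primes for the execution with messages $(M_k',M_{-k})$, which has the same law as the original one. The two executions share $\beta$ and all signals of the other pairs. Hence $GX_k'=GX_k$ and $\tilde G\tilde X_k'=\tilde G\tilde X_k$. Define
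$$Z=Y_k'-DX_k=D(X_k'-X_k)+G\sum_{j\ne k}X_j,$$
$$\tilde Z=\tilde Y_k-\tilde D\tilde X_k'=\tilde D(\tilde X_k-\tilde X_k')+\tilde G\sum_{j\ne k}\tilde X_j .$$
Each $Z_t$ lies in $D\ker G+\operatorname{im}G$, which has dimension $e$. Similarly, $\tilde Z_t$ lies in a space of dimension $\tilde e$ in each active slot. Thus $H(Z,\tilde Z)\le N(e+\lambda\tilde e)$.

Given $(W_k,\tilde W_k',Z,\tilde Z)$, we can run the encoder of user $k$ against the primed encoder of user $\tilde k$. This recovers $\tilde Y_k$ and $Y_k'$, one slot at a time. The decoders then recover $\tilde W_k$ and $W_k'$ with vanishing error probability.

Next, $(M_k,M_k',Z,\tilde Z)$ determines $\beta$. Indeed, $(M_k,M_k',\beta^{t-1})$ gives the time-$t$ inputs of pair $k$ in both executions, and $(Z_t,\tilde Z_t)$ then gives $\beta_t$.

Using Fano's inequality and $H(W_k,\tilde W_k')\le H(M_k)$, we get
$$\begin{aligned}N(e+\lambda\tilde e)+o(N)&\ge H(M_k,M_k',\beta)-H(M_k)\\&\ge H(\beta\mid M_k)+H(M_k'\mid\beta,M_k,M_{-k})\\&=H(\beta\mid M_k)+H(M_k)-H(\beta\mid M_{-k}).\end{aligned}$$
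With indices modulo $K$, we have $H(\beta\mid M_k)\ge H(\beta\mid M_{-(k+1)})$. Summing over $k$ proves (12).

### D. Proof of (13)

Consider a linear code with $\tilde N\le\lambda N$ backward slots and message dimensions $d_k$. Stack all signals over time. Since $G=I$,
$$X_k=F_kW_k+E_k\tilde Y_k,\qquad Y_k=\sigma-(I-D)X_k,$$
$$\tilde X_k=P_kY_k,\qquad\tilde Y_k=\tau+(\tilde D-\tilde G)\tilde X_k,$$
where $\sigma=\sum_jX_j$ and $\tau=\tilde G\sum_j\tilde X_j$.

If the error probability is below $\frac12$, then $Y_k=0$ forces $W_k=0$. Otherwise $W_k$, given $Y_k$, would be uniform on a nontrivial coset. Let $\mathcal I_k$ be the space of values of $Y_k$ when $W_k=0$. The desired signal spans $d_k$ dimensions modulo $\mathcal I_k$, so $\dim\mathcal I_k\le mN-d_k$.

Let $h_{jl}$ be the rank of the map $(W_j,W_l)\mapsto(\sigma,\tau)$ when all other messages are zero. Let $h$ be its average over $j\ne l$. We bound $\sum_kd_k$ twice, with opposite signs of $h$.

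*First bound.* Fix $i$. For each $k\ne i$, choose distinct $j,l\notin\{i,k\}$, which is possible because $K\ge4$. Consider executions in which only $W_j$ and $W_l$ are nonzero. In them, $Y_k$ is a function of $(\sigma,\tau)$. The values of $(\sigma,\tau)$ with $Y_k=0$ form a space of dimension at least $h_{jl}-mN+d_k$.

For these values, $\tilde Y_k=\tau$ and $\sigma=(I-D)E_k\tau$. So $\tau$ alone ranges over a space $\mathcal T_k$ of the same dimension. In the same executions, $Y_i=\sigma-(I-D)E_i\tilde Y_i$ lies in $\mathcal I_i$. Therefore
$$E_k\mathcal T_k\subseteq\mathcal I_i+\operatorname{im}E_i+\operatorname{im}D .$$

When only $W_i$ is nonzero, $Y_i$ lies in $\operatorname{im}D+\sum_{k\ne i}\operatorname{im}E_k$. Counting dimensions modulo $\mathcal I_i$ gives
$$d_i\le nN+\tilde q\tilde N+\sum_{k\ne i}\big(\tilde q\tilde N-\dim\mathcal T_k\big).$$
Averaging over $i$ and the choices of $j,l$ yields
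$$\sum_kd_k\le nN+K\tilde q\tilde N+(K-1)(mN-h).\tag{14}$$

*Second bound.* Run pair $k$ with message $w$, with $\sigma$ and $\tau$ replaced by zero. Call its inputs $X_k^0(w)$ and $\tilde X_k^0(w)$, so that $\tilde X_k^0=-P_k(I-D)X_k^0$. Put
$$o_k(w)=\big(X_k^0(w),\ \tilde G\tilde X_k^0(w)\big).$$
This map is injective, because $X_k^0(w)=0$ implies $F_kw=0$, and hence $w=0$ by decodability.

An actual execution has $(\sigma,\tau)=0$ exactly when $\sum_ko_k(W_k)=0$. It follows that $\{w:o_i(w)\in\operatorname{im}o_k\}$ has codimension $h_{ik}-d_k$.

Impose the following conditions on a message $w$ of user $i$, writing $x=X_i^0(w)$.

1. $Dx=0$ and $\tilde X_i^0(w)=0$. This costs at most $nN+\tilde q\tilde N$ dimensions and gives $x=F_iw$.
2. $o_i(w)\in\operatorname{im}o_k$ for every $k\ne i$. Each costs at most $h_{ik}-d_k$ dimensions and gives $\tilde GP_kx=0$.
3. $P_kx=0$ for every $k\ne i$. Each now costs at most $(\tilde q-\tilde m)\tilde N$ dimensions.

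Send such a $w$ with all other messages zero. The network equations are satisfied by $X_i=x$ with every other input zero. Thus $Y_i=Dx=0$, which forces $w=0$. The total cost must therefore be at least $d_i$. Averaging over $i$ gives
$$\sum_kd_k\le nN+K\tilde q\tilde N+(K-1)(h-\tilde m\tilde N).\tag{15}$$

Average (14) and (15). The coefficient of $\tilde N$ is nonnegative, so we may replace $\tilde N$ by $\lambda N$. This proves (13).

## VI. Two-way IC with $2K$ Messages

Now let every user $\tilde k$ also send a message to user $k$. The next result extends the region of [5] to $K$ pairs in the stated range.

**Theorem 4.** Let $\alpha,\tilde\alpha\le2$, $m\ne n$ and $\tilde m\ne\tilde n$. For every $K$, the capacity region of forward and backward sum rates is given by
$$R_{\sf sum}\le\tfrac K2C_{\sf pf},\qquad\tilde R_{\sf sum}\le\tfrac K2\lambda\tilde C_{\sf pf},\qquad R_{\sf sum}+\tilde R_{\sf sum}\le K(e+\lambda\tilde e).$$

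*Proof.* The converse is (11), its backward counterpart, and (12).

If $\alpha,\tilde\alpha\ge\frac23$, the nonfeedback scheme meets the first two bounds at once. Otherwise assume $\alpha<\frac23$; the other direction is treated in the same way. A backward message symbol can carry the feedback $p_k+s_k$ of Type I. Backward rate can thus be exchanged one for one for forward rate, until the first bound is reached.

If also $\tilde\alpha<\frac23$, the nonfeedback point lies on the third bound. Exchanges in the two directions reach both corners.

Finally, let $\tilde\alpha\ge\frac23$. It suffices to support $\tilde e-\tilde C_{\sf pf}/2=\frac32\tilde m-\tilde q$ extra forward symbols per backward slot without losing backward rate. We adapt Scheme 1 of [5].

The backward nonfeedback space $V$ has dimension $\tilde q-\tilde m/2$ per slot. Hence $\{v\in V:\tilde Dv\in\operatorname{im}\tilde G\}$ has dimension at least $\tilde m/2$. It contains a subspace $V'$ of dimension $\frac32\tilde m-\tilde q$ on which $\tilde G$ is injective. Use a basis of $V$ that contains bases of $V'$ and of $V\cap\ker\tilde G$. For each basis vector $v$ of $V'$, user $k$ decodes both its own coefficient and the sum of the other pairs' coefficients.

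For such a $v$, choose $\psi$ with $\tilde G\psi=-\tilde Dv-(K-2)\tilde Gv$. After the first stage of Type I, user $\tilde k$ replaces its backward transmission $v\tilde w_k$ by
$$v(\tilde w_k+p_k+s_k)+\psi x_k .$$
By (2), the terms in $s_k$ cancel at user $k$, which also removes the terms in $x_k$. It obtains $u_k:=\tilde w_k+p_k$ and $\sum_{j\ne k}u_j$, and so decodes $\tilde w_k$.

In the second stage, user $k$ sends $u_k$ on top and $p_k'-\sum_{j\ne k}u_j$ below. User $\tilde k$ receives $u_k$ and $p_k'$, and recovers $p_k$. This gives the extra forward symbol. ∎

## VII. Discussion

### A. Why Three Pairs Are Special

For three pairs, condition (4) is a single matrix equation around a six-cycle. Placing the matrices on an affine line solves it while leaving any two pairs unconstrained. For more pairs, (13) shows that no linear code can always avoid a loss. For example, take $\mathbb F_2$, $K=5$, $\lambda=1$, $(n,m)=(0,8)$ and $(\tilde n,\tilde m)=(0,1)$. Then $\overline C=20$ and $C_{\sf lin}=19$.

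### B. What Remains Open

For forward messages, two cases are unresolved, both with $K\ge4$ and $\alpha>2$.

- Inside (1), we do not know whether nonlinear codes exceed $C^\star$.
- For a singular backward IC with $m-2n<\lambda(2\tilde r+\tilde m)$, we do not determine $C_{\sf lin}$ or $C_{\sf sum}$ in general.

In both cases the gap in sum rate is at most $(m-2n)/2$, however many pairs there are.

## VIII. Conclusion

For the symmetric deterministic two-way IC, we found the sum capacity for three pairs at all parameters, and for any number of pairs when $\alpha\le2$. For $\alpha>2$ and a nonsingular backward IC, we found the linear sum capacity for every $K$ and showed that it is the sum capacity outside (1). Unequal link strengths and Gaussian noise are not treated.

## Appendix: The Decoding Matrices Are Invertible

We use Rado's theorem in its deficiency form [14]. Given subspaces $\mathcal V_1,\dots,\mathcal V_t$, the largest rank of vectors $v_i\in\mathcal V_i$ is
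$$\min_{I\subseteq\{1,\dots,t\}}\Big(\dim\sum_{i\in I}\mathcal V_i+t-|I|\Big).$$
Over an infinite field, generic vectors attain this rank.

**Claim 2.** Under the assumptions of Claim 1, $\det\Omega_k$ is not identically zero.

*Proof.* Set $\epsilon=0$. By (6), the block $\eta_kT_{kk}$ of (8) vanishes. System (9) now acts on each column separately.

Write one column of $(S_j,P_j,U_j)_j$ as $\xi=(s_j,p_j,u_j)_j$. It ranges over the space $\Xi$ in which $B_2u_j$ does not depend on $j$. Let $\phi_j$ and $\omega_j$ be the corresponding columns of $\Phi_j$ and $\Omega_j$. Apart from its zero block, $\omega_j=(s_j,g_j,\phi_{-j})$, where
$$g_j=\Big(\Pi J_1\sum_{l\ne j}p_l,\ (\Pi'J_1p_l)_{l\ne j}\Big),\qquad\phi_j=J_2u_j+\sum_lH^{(2)}_{jl}\Lambda_l\omega_l .$$
The map $g_j$ has rank $m_1+(K-1)(q_1-m_1)$ and determines $\sum_{l\ne j}p_l$.

We show that, for generic $(\Lambda_j)$ and every $k$:

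(i) $\xi\mapsto(s_k,g_k,\phi_{-k})$ is surjective;

(ii) $\xi\mapsto(s_k,p_{-k},\phi_{-k})$ has rank at least $L+\Delta$.

Let $\Xi_0\subseteq\Xi$ be defined by $(s_k,g_k)=0$ for (i), and by $(s_k,p_{-k})=0$ for (ii). Suppose that $\xi\in\Xi_0$ and $\phi_{-k}=0$. Then $\omega_k=0$. For $j\ne k$ we have $J_2u_j=\sum_{l\ne k}H^{(2)}_{jl}u_l$, so
$$\sum_{l\ne k}H^{(2)}_{jl}(u_l+\Lambda_l\omega_l)=0\qquad(j\ne k).$$
Nonsingularity gives $u_j+\Lambda_j\omega_j=0$ for $j\ne k$. It follows that $\phi_k=A_2u_k$. Thus $\xi$ satisfies
$$u_j+\Lambda_j'\,(s_j,g_j,A_2u_k)=0\qquad(j\ne k),\tag{16}$$
where $\Lambda_j'$ is a submatrix of $\Lambda_j$. The rank of $\phi_{-k}$ on $\Xi_0$ is therefore at least the rank of (16) on $\Xi_0$.

Up to row operations, the $j$th block of (16) consists of $q_2$ generic linear forms in $(u_j,s_j,g_j,u_k)$. Take a set $I$ of $i\ge1$ indices other than $k$. On $\Xi_0$, the variables $(u_j,s_j,g_j,u_k)_{j\in I}$ have joint rank
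$$q_2+i(q_2-m_2)+i\Delta+\pi_i,$$
where $\pi_i$ is the rank of $(g_j)_{j\in I}$ on $\Xi_0$. Put $\kappa=m_2-\Delta=\min(m_1,m_2)$. By Rado's theorem, (16) has rank
$$(K-1)q_2+\min\Big\{0,\ \min_{1\le i\le K-1}(q_2+\pi_i-i\kappa)\Big\}.\tag{17}$$

*Proof of (i).* On $\Xi_0$, $g_j$ determines $p_k-p_j$. With $p_k=0$, any $K-2$ of the other $p_j$ range independently over $\ker\Pi'J_1$, which has dimension $m_1$. Hence $\pi_i\ge(i-1)m_1$. Since $q_2\ge\kappa$, (17) equals $(K-1)q_2$. The map $(s_k,g_k)$ is surjective, so (i) follows.

*Proof of (ii).* On $\Xi_0$, $g_j$ determines $p_k$, so $\pi_i=q_1$. Since $\kappa\le m_1$ and $Q\le(K-1)m_1$, (17) is at least $(K-1)q_2+Q-(K-1)m_1$. Adding the rank $\Delta+(K-1)q_1$ of $(s_k,p_{-k})$ gives $L+\Delta$.

Now choose the $L+\Delta$ columns generically in $\Xi$. By (i), the rows of $\Omega_k$ outside its zero block are independent. Applying (i) at another index shows that $\eta_k$ has full row rank. By (ii), the rows of $\Omega_k$ and $P_{-k}$ together span all $L+\Delta$ dimensions.

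Finally, divide the block $\eta_kT_{kk}$ of (8) by $\epsilon$ before setting $\epsilon=0$. By (6), it becomes
$$\eta_k\sum_{j,l\ne k}E_jH^{(1)}_{jl}P_l .$$
Here $\eta_k$ has full row rank, and $H^{(1)}$ restricted to $K-1$ pairs is invertible. So the $E_j$ can be chosen to make these $Q-m_1$ rows arbitrary combinations of the rows of $P_{-k}$. The other rows do not depend on the $E_j$ at $\epsilon=0$. Choosing the combinations to complete a basis shows that $\epsilon^{-(Q-m_1)}\det\Omega_k$ is not identically zero. ∎
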